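# Blind Source Separation—Common Roots of Estimating Functions, Hadamard Matrices, and Bell Inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*— An estimating function for blind source separation may have spurious roots. We ask which of them survive every choice of the function. The mixture is square and noiseless, and the sources have zero mean, unit variance, and finite moments. Estimating functions are continuous functions of one observation with polynomial growth. We prove the following.**

1) **For iid sources, at most one of them Gaussian, the matrices that can be roots of the whole admissible class of Amari and Cardoso are the orthogonal matrices obtained by scaling the rows and columns of a $(0,\pm1)$ matrix. Those without zero entries are the normalized Hadamard matrices. The remaining estimating functions remove these spurious roots.**
2) **When the source distributions vary with time, even the whole space of estimating functions is insufficient. It tests a no-signalling condition, whereas independence of the sources corresponds to Bell locality.**
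3) **In that model, any finite set of orthogonal frames, no two having perpendicular axes, can be the exact set of common roots, and any nonempty subset can be the set of true solutions. For two sources, this yields a complete classification.**
4) **Estimating inequalities, unlike estimating functions, always determine the set of true solutions.**

***Index Terms*— Bell inequality, blind source separation, estimating function, Hadamard matrix, identifiability, spurious root.**

## I. Introduction

Amari and Cardoso [1] showed that many algorithms for blind source separation are instances of the method of estimating functions. Let $x=As$ be an invertible mixture of $m\ge2$ independent sources, and let $y=Wx$. An estimating function is a matrix $F(x,W)$ satisfying

$$E[F(x,W)]=0 \tag{1.1}$$

at $W=A^{-1}$ for all source distributions. They proved that nothing is lost in asymptotic variance by using only the *admissible part*, whose off-diagonal entries are spanned by the products $\varphi(y_i)y_j$. They also remarked that other functions might be preferable for avoiding spurious roots.

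Spurious roots are usually studied for one criterion at a time, as in Vrins *et al.* [17], and the usual remedy is to change the criterion. This paper asks about the limit of that remedy. *If $W$ satisfies (1.1) for every estimating function, must it separate the sources?*

We consider fixed source distributions, and also distributions that change with time. The latter is the Neyman–Scott situation [13], a standard application of estimating functions [2], since (1.1) is unaffected by such changes. Under the assumptions of Section II, we obtain these answers.

1) For fixed distributions, the admissible part has spurious common roots. We determine all matrices $WA$ that occur (Theorem 1). The whole space has none (Theorem 2).
2) For varying distributions, the common roots are finite in number if the data have at most one Gaussian projection. For $m=2$, it suffices that the data are not Gaussian (Theorem 3).
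3) The gap between a common root and a true solution contains the gap between no-signalling and local correlations in Bell's problem (Theorem 4).
4) Common roots and true solutions can be prescribed as any nested nonempty finite sets, provided that no two of the frames have perpendicular axes (Theorem 5). In particular, *every* orthogonal matrix without zero entries is a spurious root of *all* estimating functions in some problem whose solution is unique.
5) That solution can still be estimated consistently by means of inequalities (Theorem 6).

The closest earlier work concerns mean independent sources. Comon [8] proved identifiability from pairwise independence. Mesters and Zwiernik [12] studied weaker conditions, and Ribot *et al.* [15] proved generic identifiability from pairwise mean independence. They give criteria for single cumulant tensors and note the $45^\circ$ rotation of a uniform square as an exception. Theorem 1 finds all exceptional matrices for independent sources when the entire distribution is used. Kawanabe and Müller [11] studied estimating functions under dependent source variances.

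From the theory of nonlocality [4], [5], we borrow the Clauser–Horne inequality [7] and the Popescu–Rohrlich box [14]. An abstract form of the gap in 3) is the theorem of Aubrun *et al.* [3] on tensor products of cones. To our knowledge, its connection with estimating functions is new, as is Theorem 5, which requires one distribution to behave in a prescribed way in many coordinate systems at once.

## II. Source Models and Their Estimating Functions

### A. Fixed and Varying Distributions

Call a law on the line *standard* if it has mean 0 and variance 1. This is the usual normalization in [1]. Throughout, the law $P$ of $x$ has finite moments of all orders.

In the *fixed model*, the vectors $s(t)$ are iid with law $r_1\otimes\cdots\otimes r_m$. Each $r_j$ is standard, and at most one is Gaussian.

In the *varying model*, the standard laws $(r_1,\dots,r_m)$ form a hidden stationary ergodic sequence in $t$. Given this sequence, all the $s_j(t)$ are independent. The marginal law of $s(t)$ is then a mixture

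$$\int r_1\otimes\cdots\otimes r_m\;\pi(dr). \tag{2.1}$$

Excluding Gaussian factors would change nothing in (2.1), because the Gaussian law is an average of two non-Gaussian standard laws.

We call $W$ a *solution* if the law of $Wx$ has the form (2.1). When the hidden sequence is iid, all solutions explain the same law of the entire data, so no method can distinguish them.

### B. The Space of Estimating Functions

For a given $W$, each entry of $F(x,W)$ is a function of $y$. We therefore define an *estimating function* to be a continuous $f(y)$ of polynomial growth whose mean vanishes under every product of standard laws with finite moments. We study this whole linear space and impose no nonsingularity condition.

Write $y_{-j}$ for $y$ with its $j$th component deleted. The following lemma is a variant of a theorem of Hoeffding [9].

*Lemma 1:* The estimating functions are exactly

$$f(y)=\sum_{j}\{y_j\,g_j(y_{-j})+(y_j^2-1)\,h_j(y_{-j})\} \tag{2.2}$$

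with $g_j,h_j$ continuous and of polynomial growth.

*Proof:* Such functions clearly have mean zero. For the converse, put

$$\nu_u=\delta_u-\tfrac u2(\delta_1-\delta_{-1})+(u^2-1)\delta_0 .$$

This signed measure annihilates $s$ and $s^2-1$. Adding a large multiple of a finitely supported standard law that charges all its atoms makes it positive. Hence $\nu_u$ is a linear combination of finitely supported standard laws.

Let $T_j$ integrate the $j$th argument of a function against $\nu_{y_j}$. Then $T_1\cdots T_mf=0$, and so

$$f=\sum_j(1-T_j)T_1\cdots T_{j-1}f.$$

This has the form (2.2). ∎

The proof uses only finitely supported laws. These are limits of their Gaussian smoothings, so requiring mean zero only for non-Gaussian densities, as in [1], gives the same space.

We call $W$ a *common root* if $E[f(Wx)]=0$ for every estimating function. By Lemma 1, this means

$$E[y_j\mid y_{-j}]=0,\qquad E[y_j^2\mid y_{-j}]=1\qquad(j=1,\dots,m). \tag{2.3}$$

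Every solution is a common root, and every common root whitens the data. We may thus assume that $P$ is white and $W$ is orthogonal. Up to order and signs, the rows of $W$ form a *frame*, that is, a set of $m$ perpendicular axes. We write

$$\mathcal S(P)\subseteq\mathcal R(P)$$

for the sets of frames that are solutions and common roots, respectively.

### C. Balanced Measures

Let $\nu$ be a signed measure with finite second moments, let $v$ be a unit vector, and put $u=v\cdot x$. The two *defects* of $\nu$ along $v$ are the images of $u\nu$ and $(u^2-1)\nu$ under orthogonal projection onto $v^\perp$. We say that $\nu$ is *balanced along $v$* if both vanish. By (2.3), a frame is a common root exactly when $P$ is balanced along all its axes. On the line, the positive balanced measures are the multiples of standard laws.

Call a smooth function $\chi$ *flat along $v$* if $\partial_v\chi=\partial_v^2\chi=0$ on $v^\perp$. Sums and products of such functions are again flat. Put

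$$\chi_\nu(t)=e^{|t|^2/2}\,\hat\nu(t),\qquad \hat\nu(t)=\int e^{\mathrm i t\cdot x}\,\nu(dx). \tag{2.4}$$

On $v^\perp$, the derivatives $\partial_v\chi_\nu$ and $\partial^2_v\chi_\nu$ are the Fourier transforms of the defects, up to nonvanishing factors. Therefore, $\nu$ is balanced along $v$ if and only if $\chi_\nu$ is flat along $v$.

## III. Common Roots for Fixed Distributions

### A. The Admissible Part

The admissible part is spanned by $\varphi(y_i)y_j$ for $i\ne j$, together with $y_i$ and $y_i^2-1$. Put $C=WA$. All these functions have mean zero exactly when $C$ is orthogonal and

$$E[y_j\mid y_i]=0\qquad(i\ne j). \tag{3.1}$$

*Theorem 1:* A matrix $C$ is a root of the whole admissible part for some sources in the fixed model if and only if it is orthogonal and

$$C_{ik}=a_iH_{ik}b_k,\qquad a_i,b_k>0,\quad H_{ik}\in\{0,\pm1\}. \tag{3.2}$$

At such a root, every source that shares an output with another has vanishing odd moments. The matrices without zero entries that occur are exactly $H/\sqrt m$, where $H$ is a Hadamard matrix.

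*Proof:* Let $\psi_k$ be the logarithm of the characteristic function of $s_k$ near 0. The function $g_k(t)=-\psi_k'(t)/t$ is continuous, with $g_k(0)=1$. For small $t$,

$$E[y_je^{\mathrm ity_i}]=\mathrm it\,E[e^{\mathrm ity_i}]\sum_kC_{jk}C_{ik}\,g_k(C_{ik}t). \tag{3.3}$$

Under (3.1), the vector $(C_{ik}g_k(C_{ik}t))_k$ is orthogonal to all rows of $C$ except the $i$th. It is therefore a multiple $G_i(t)$ of that row, so

$$g_k(C_{ik}t)=G_i(t)\qquad\text{whenever }C_{ik}\ne0. \tag{3.4}$$

Join row $i$ to column $k$ when $C_{ik}\ne0$. Following (3.4) around a cycle through column $k$ gives $g_k(qt)=g_k(t)$ near 0. Here $q$ is obtained by alternately multiplying and dividing the entries on the cycle.

If $|q|\ne1$, iteration toward 0 gives $g_k\equiv1$ near 0, and the same holds for the other columns of the cycle. At least two sources are then Gaussian, which is excluded. Hence $|q|=1$ for every cycle. Choose $a_i,b_k$ so that $|C_{ik}|=a_ib_k$ on a spanning forest. The equality then holds on all edges, proving (3.2).

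Suppose that $0<|C_{ik}|<1$. Another row $j$ has $C_{jk}\ne0$. By orthogonality, some $C_{il}C_{jl}$ has the sign opposite to $C_{ik}C_{jk}$. This four-cycle has $q=-1$. Thus $g_k$ and $\psi_k$ are even, and the odd moments of $s_k$ vanish.

Conversely, let $C$ be orthogonal and satisfy (3.2). Take $s_k$ with characteristic function $\{1+t^2/(2b_k^2)\}^{-b_k^2}$, a standardized difference of two gamma variables. Then (3.4) holds for all $t$, with $G_i(t)=(1+a_i^2t^2/2)^{-1}$. Hence (3.3) vanishes identically for $j\ne i$.

Finally, if no entry is zero, the unit norms of the rows and columns force all $a_i$ to be equal and all $b_k$ to be equal. ∎

Thus the admissible part can accept a matrix that mixes every source into every output only when $m=2$ or $4\mid m$.

### B. The Whole Space

Functions outside the admissible part remove these roots. The next statement is a constant-regression characterization of the classical type [10].

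*Theorem 2:* In the fixed model, suppose that $C$ is a root of the admissible part and of all functions $(y_j^2-1)h(y_i)$, $i\ne j$. Then $C$ is a signed permutation matrix.

*Proof:* Differentiate the log characteristic function of $y$ twice in the $j$th variable, on the $i$th axis. The hypotheses give

$$\sum_kC_{jk}^2\,\psi_k''(C_{ik}t)=-1$$

near 0. By (3.4), $-\psi_k''(C_{ik}t)$ equals $(tG_i)'$ when $C_{ik}\neq0$, and it equals 1 otherwise. If rows $i$ and $j$ share a column, it follows that $G_i\equiv1$. Orthogonal rows that share one column share at least two, so two sources are Gaussian. Hence the rows have disjoint supports. ∎

## IV. Common Roots for Varying Distributions

### A. Finiteness

*Theorem 3:* Let $P$ be white. If $P$ has a Gaussian projection on at most one line, then $\mathcal R(P)$ is finite. For $m=2$, it is finite unless $P$ is Gaussian.

*Proof:* The common roots form a closed subset of the orthogonal group. If there are infinitely many, there are roots $W$ and $U_nW$ with $I\ne U_n\to I$. Along a subsequence, $(U_n-I)/\|U_n-I\|$ tends to a skew matrix $\Omega\ne0$.

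Let $y=Wx$, $g\in C_c^\infty(\mathbb R)$, and $i\ne j$. The derivative of $E[y_jg(y_i)]$ in the direction $\Omega$ must vanish. By (2.3), it equals

$$E[(\Omega y)_j\,g(y_i)+y_j\,g'(y_i)(\Omega y)_i]=\Omega_{ij}\,E[g'(y_i)-y_ig(y_i)].$$

Choose $\Omega_{ij}\ne0$. Stein's characterization shows that $y_i$ is Gaussian, and by symmetry so is $y_j$. This proves the first claim.

For $m=2$, both outputs are now Gaussian, so $\hat P$ is real analytic. On every circle about the origin, its angular derivative vanishes on the axes of infinitely many frames, and hence identically. Thus $P$ is rotation invariant with a Gaussian projection, so it is Gaussian. ∎

### B. No-Signalling and Locality

A *box* is a family of probability distributions $p(a\mid\varepsilon)$ on outputs $a\in\{0,\dots,d\}^m$, indexed by inputs $\varepsilon\in\{+,-\}^m$. It is *no-signalling* if, for each $j$, the sum $\sum_{a_j}p(a\mid\varepsilon)$ does not depend on $\varepsilon_j$. It is *local* if it is a mixture of product boxes $\prod_jp_j(a_j\mid\varepsilon_j)$.

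We let the sign of a signal be the input and its magnitude the output. Take positive measures $\mu_0,\dots,\mu_d$ with disjoint compact supports in $(0,\infty)$ such that

$$\int u\,d\mu_a=1,\qquad\int(u^2-1)\,d\mu_a=0. \tag{4.1}$$

Each can consist of two atoms, or two smooth bumps, on opposite sides of 1. Let $\mu_a^+=\mu_a$, let $\mu_a^-$ be its reflection, and put

$$Q_p=\sum_{\varepsilon,a}p(a\mid\varepsilon)\,\mu_{a_1}^{\varepsilon_1}\otimes\cdots\otimes\mu_{a_m}^{\varepsilon_m}. \tag{4.2}$$

*Theorem 4:* The measure $Q_p$ annihilates all estimating functions if and only if $p$ is no-signalling. It is proportional to a law of the form (2.1) if and only if $p$ is local.

*Proof:* By (4.1), the second defect along axis $j$ always vanishes. Since the supports are disjoint, the first vanishes exactly when $\sum_{\varepsilon_j,a_j}\varepsilon_j\,p(a\mid\varepsilon)=0$ for all values of the other indices. This is the no-signalling condition.

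A product box gives a product of positive balanced measures, so a local box gives a multiple of (2.1). Conversely, $p(a\mid\varepsilon)$ is the integral of $|y_1\cdots y_m|$ against $Q_p$ over $\prod_j\operatorname{supp}\mu_{a_j}^{\varepsilon_j}$. For each component of (2.1), this integral factorizes. Summed over $a_j$, its $j$th factor is $\frac12\int|u|\,dr_j$ for either value of $\varepsilon_j$, because $r_j$ has mean zero. Each component thus contributes a multiple of a product box. ∎

Bell inequalities therefore become statements about independent sources. Given a Borel function $\zeta:\mathbb R\to[0,1]$, write $\zeta_j=\zeta(y_j)$ and define

$$\beta_\zeta(y_1,y_2)=|y_1y_2|\times\begin{cases}\zeta_1\zeta_2,&y_1>0,\ y_2>0\\-\zeta_1(1-\zeta_2),&y_1>0,\ y_2<0\\-(1-\zeta_1)\zeta_2,&y_1<0,\ y_2>0\\-\zeta_1\zeta_2,&y_1<0,\ y_2<0,\end{cases} \tag{4.3}$$

with value 0 on the axes. It is continuous when $\zeta$ is.

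*Lemma 2:* If $y_1,\dots,y_m$ are independent with mean zero and $g\ge0$ is bounded, then

$$E[\beta_\zeta(y_1,y_2)\,g(y_3,\dots,y_m)]\le0. \tag{4.4}$$

*Proof:* We may take $g=1$ and assume $e_j=\frac12E|y_j|>0$. Put $p_j^\pm=E[|y_j|\zeta_j;\ \pm y_j>0]/e_j$, which lies in $[0,1]$. The expectation is $e_1e_2$ times the Clauser–Horne expression

$$p_1^+p_2^+-p_1^+(1-p_2^-)-(1-p_1^-)p_2^+-p_1^-p_2^-.$$

By multilinearity, it suffices to check values 0 and 1. The positive term is present only when $p_1^+=p_2^+=1$. The expression is then $-(1-p_1^-)(1-p_2^-)\le 0$. ∎

In the Popescu–Rohrlich box, $m=2$ and the outputs are uniform bits. They differ when $\varepsilon=(-,-)$ and agree otherwise. This box is no-signalling, so its measure $Q_{\rm PR}$ is balanced along both axes. However, if $\zeta=1$ on $\pm\operatorname{supp}\mu_1$ and $\zeta=0$ on $\pm\operatorname{supp}\mu_0$, then

$$\int\beta_\zeta\,dQ_{\rm PR}=\tfrac12. \tag{4.5}$$

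### C. The Sets That Occur

It remains to show that such a violation can arise from a linear mixture of sources that really are independent. Call two frames *oblique* if no axis of one is perpendicular to an axis of the other. Equivalently, their transition matrix has no zero entry. In the plane, any two distinct frames are oblique.

*Theorem 5:* Let $m\ge2$, let $\mathcal R$ be a finite set of pairwise oblique frames, and let $\emptyset\ne\mathcal S\subseteq\mathcal R$. There is a white law $P$, with a smooth positive density and finite moments, such that

$$\mathcal R(P)=\mathcal R,\qquad\mathcal S(P)=\mathcal S.$$

In each frame of $\mathcal R\setminus\mathcal S$, the outputs violate (4.4) for some continuous $\zeta$ and $g$. Their law is therefore not a mixture of products of zero-mean laws, even with unrestricted variances.

For $m=2$, Theorems 3 and 5 describe every possibility in the varying model. Either $P$ is Gaussian and all frames are solutions, or $\mathcal S(P)\subseteq\mathcal R(P)$ are nonempty finite sets, and every such pair occurs.

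## V. Construction of Sources with Prescribed Roots

This section proves Theorem 5. Fix one unit vector on each axis of each frame in $\mathcal R$, and let $\mathcal D$ be the set of these vectors. They define the coordinates of each frame. Let $\mathcal M_\theta$ be the cone of nonnegative multiples of laws that have the form (2.1) in frame $\theta$.

We use repeatedly that a third derivative or third difference along $v$ has no defects along $v$. Products of such operators are a familiar device in tomography [16].

### A. Two Ways of Producing Mixtures

Fix a standard density $\rho_0\in C_c^\infty(\mathbb R)$. Choose $\rho_1,\rho_2\in C_c^\infty$, supported where $\rho_0>0$, with

$$\int u^j\rho_k(u)\,du=\delta_{jk}\qquad(j=0,1,2;\ k=1,2).$$

For a large constant $M$, the density

$$\ell_u=M(1+u^2)\rho_0-u\rho_1-(u^2-1)\rho_2$$

is nonnegative for every $u$, and $\delta_u+\ell_u$ is balanced. Hence any positive compactly supported measure $\omega$ has a *completion* in frame $\theta$,

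$$\Sigma_\theta\omega=\int\bigotimes_j(\delta_{y_j}+\ell_{y_j})\;\omega(dy)\in\mathcal M_\theta. \tag{5.1}$$

Next, let $\gamma_1$ and $\gamma$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^m$. For a function of one variable, put $\|f\|=\sup|f|/\gamma_1$. Define

$$\|h\|_\theta=\inf\Big\{\sum_k\prod_j\|f_{kj}\|\ :\ h=\sum_k\prod_jf_{kj}(y_j)\Big\}.$$

Every $h\in C_c^\infty$ has finite norm. Indeed, a partition of unity followed by Fourier expansion on cubes gives

$$h=\sum_kc_k\prod_jf_{kj}(y_j),\qquad\sum_k|c_k|<\infty,\quad|f_{kj}|\le1. \tag{5.2}$$

Each product is supported in one of finitely many cubes, which may be taken inside any given neighborhood of $\operatorname{supp}h$.

The next lemma is analogous to the fact that quantum states near the maximally mixed state are separable [18].

*Lemma 3:* There is $\kappa>0$ such that $\gamma+h\in\mathcal M_\theta$ whenever $h$ is balanced along the axes of $\theta$ and $\|h\|_\theta<\kappa$.

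*Proof:* The operator

$$\Pi f=f-\rho_1\int uf\,du-\rho_2\int(u^2-1)f\,du$$

produces balanced functions and has a finite norm $B$. Take $\kappa=B^{-m}$. Applying $\Pi$ in every variable leaves $h$ unchanged. Hence $h=\sum_kc_k\prod_jf_{kj}$, where $c_k\ge0$, $\sum c_k\le1$, and the $f_{kj}$ are balanced with $|f_{kj}|\le\gamma_1$.

Now $\gamma+\prod_jf_{kj}$ is the average of $\prod_j(\gamma_1+\varepsilon_jf_{kj})$ over all signs with $\prod_j\varepsilon_j=1$. It thus belongs to $\mathcal M_\theta$. So does $\gamma+h$, which is a convex combination of these functions and $\gamma$. ∎

### B. Reduction

It suffices to find a compactly supported signed measure $\Delta$ with three properties.

- (a) $\Delta$ is balanced along every $v\in\mathcal D$.
- (b) For each $\theta\in\mathcal S$, there is $N_\theta\in\mathcal M_\theta$ such that $\Delta-N_\theta$ has a density with $\|\Delta-N_\theta\|_\theta<\kappa$.
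- (c) In each frame of $\mathcal R\setminus\mathcal S$, we have $\int\beta_\zeta\,g\;d(\gamma+\Delta)>0$ for some continuous $\zeta,g$ as in Lemma 2.

Given $\Delta$, put

$$h_0=\Big(\prod_{v\in\mathcal D}\partial_v^3\Big)e^{-|x|^2},\qquad P_0\propto\gamma+\Delta+\eta h_0 .$$

The function $h_0$ is balanced along $\mathcal D$. It is a polynomial times $e^{-|x|^2}$, so its norm is finite in every frame. For small $\eta>0$, Lemma 3 shows that $P_0$ is a probability law in $\mathcal M_\theta$ for each $\theta\in\mathcal S$, and the violations (c) persist.

To exclude further roots, note that $\chi_{h_0}$ is a nonzero multiple of $q(t)e^{|t|^2/4}$, where $q(t)=\prod_{v\in\mathcal D}(v\cdot t)^3$. Let $w\notin\pm\mathcal D$ be a unit vector. On $w^\perp$,

$$\partial_w^2\{qe^{|t|^2/4}\}=(\partial_w^2q+q/2)\,e^{|t|^2/4}.$$

This is not identically zero, because $q$ does not vanish identically on $w^\perp$ and $\partial_w^2q$ has lower degree. The second defect of $h_0$ along $w$ is thus a nonzero polynomial times a Gaussian. The compactly supported defect of $\Delta$ cannot cancel it. Hence $P_0$ is balanced along $\pm\mathcal D$ only, and obliqueness gives $\mathcal R(P_0)=\mathcal R$.

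Finally, let $P$ be the law of $\sqrt{1-\epsilon}\,x+\sqrt\epsilon\,\xi$, with independent $x\sim P_0$ and $\xi\sim\gamma$. Then $\chi_P(t)=\chi_{P_0}(\sqrt{1-\epsilon}\,t)$, so the common roots are unchanged. This smoothing preserves each $\mathcal M_\theta$, and for small $\epsilon>0$ it preserves the violations. Thus $P$ has all the required properties.

If $\mathcal S=\mathcal R$, take $\Delta=0$. Otherwise we distinguish two cases.

### C. Three or More Sources

We place a Popescu–Rohrlich box far out in the Gaussian tail. Its defects are cancelled by signed terms nearer to the origin, where the Gaussian density is large enough to absorb them.

Fix $\theta\in\mathcal R\setminus\mathcal S$, with axes $v_1,\dots,v_m$, and use its coordinates. By obliqueness, no other member of $\mathcal D$ lies in the plane of $v_1,v_2$. We can therefore choose a unit vector $n\perp v_1,v_2$ with $n\cdot v\ne0$ for all $v\in\mathcal D'=\mathcal D\setminus\{v_1,v_2\}$.

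Call a finitely supported signed measure *monic* if it is $\delta_0$ plus a measure supported in $\{n\cdot x\le-3\}$. Define the monic measure $\omega_0$ by

$$\hat\omega_0(t)=\prod_{v\in\mathcal D'}\big(1-e^{-3\mathrm i\,(v\cdot t)/(n\cdot v)}\big)^3.$$

For $j=1,2$, let $B_j$ be $\hat\omega_{j-1}$ with $t_j$ set to zero, and define

$$\hat\omega_j=B_j^3-(B_j-\hat\omega_{j-1})^3. \tag{5.3}$$

We record three facts.

1) Setting $t_j=0$ projects a measure along $v_j$, which preserves $n\cdot x$. Hence $\omega_1$ and $\omega_2$ are monic.
2) $\hat\omega_j$ is divisible by $\hat\omega_{j-1}$. Hence $\hat\omega_2$ vanishes to third order on $v^\perp$ for every $v\in\mathcal D'$.
3) Since $\hat\omega_j=B_j^3+O(t_j^3)$, it is flat along $v_j$. Both $\hat\omega_1$ and $B_2$ are flat along $v_1$, so $\hat\omega_2$ is flat along $v_1$ as well.

Build $Q_{\rm PR}$ from smooth bumps. Choose a nonzero $g\ge0$ in $C_c^\infty(\mathbb R^{m-2})$, supported in $\{1<n\cdot x<2\}$. Put

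$$\alpha=Q_{\rm PR}(y_1,y_2)\,g(y_3,\dots,y_m),\qquad\alpha*\omega_2=\alpha+f.$$

By 1), $f\in C_c^\infty$ is supported in $\{n\cdot x<-1\}$.

Let a superscript $L$ denote translation by $Ln$. Since $n\perp v_1,v_2$, the measure $\alpha^L$ is balanced along these two axes. The function (2.4) of $\alpha^L+f^L$ is $\chi_{\alpha^L}\hat\omega_2$, which is flat along all of $\mathcal D$ by 2) and 3). Carrying out this construction for each $\theta$, we obtain (a) for

$$\Delta=e^{-L^2/2}\sum_{\theta\in\mathcal R\setminus\mathcal S}(\alpha_\theta^L+f_\theta^L). \tag{5.4}$$

To prove (b), fix $\theta'\in\mathcal S$ and take $N_{\theta'}=e^{-L^2/2}\sum_\theta\Sigma_{\theta'}\alpha_\theta^L$. Consider one summand, in the coordinates of $\theta'$. All components $n_j$ of $n$ are then nonzero. Below, $K$ denotes constants independent of $L\ge1$.

Expand $f$ by (5.2), with cubes inside $\{n\cdot x<-1\}$. On these cubes, $1/\gamma(x+Ln)\le Ke^{L^2/2-L}$. Therefore

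$$\|f^L\|_{\theta'}\le Ke^{L^2/2-L}.$$

Expand $\alpha$ by (5.2) as well. A translated factor $\phi$ in coordinate $j$ has norm at most $Ke^{L^2n_j^2/2+KL}$. Completion replaces it by $\phi+\int\ell_u\,\phi(u)\,du$, and the added term has norm at most $KL^2$. Every term of $\Sigma_{\theta'}\alpha^L-\alpha^L$ contains at least one added factor. Thus

$$\|\Sigma_{\theta'}\alpha^L-\alpha^L\|_{\theta'}\le KL^{2m}\exp\{(1-\min_jn_j^2)L^2/2+KL\}.$$

Both bounds are $o(e^{L^2/2})$, which proves (b) for large $L$.

To prove (c) in frame $\theta$, use $\beta_\zeta\,g^L$ with a continuous $\zeta$ satisfying (4.5). This function vanishes unless $n\cdot x>L+1$, so it does not meet $f_\theta^L$. Any other summand of (5.4) lies within a bounded distance of $Ln'$, where $n'$ is its own unit vector. We have $n'\ne n$, because $n'\cdot v_1\ne0$. That summand is therefore also missed when $L$ is large. Consequently,

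$$\int\beta_\zeta\,g^L\,d(\gamma+\Delta)=\tfrac12e^{-L^2/2}\int g^2+O\big(e^{-(L+1)^2/2}\big),$$

which is positive for large $L$.

### D. Two Sources

In the plane, there is no third direction in which to move the box. We put it on atoms instead and cancel its defects with nonatomic measures.

*Lemma 4:* Let $\nu$ be a compactly supported signed measure on $\mathbb R^2$ whose defects along all $v\in\mathcal D$ have $C_c^\infty$ densities. Then $\nu+h$ is balanced along $\mathcal D$ for some $h\in C_c^\infty(\mathbb R^2)$.

*Proof:* Let $d=3(|\mathcal D|-1)$. After adding a $C_c^\infty$ function, we may assume that all moments of $\nu$ of degree at most $d+2$ vanish.

Fix $v\in\mathcal D$ and use orthogonal coordinates $(u,w)$ with $u=v\cdot x$. The two defects annihilate polynomials in $w$ of degree at most $d$. They can therefore be written as $e_1^{(d+1)}$ and $e_2^{(d+1)}$, with $e_1,e_2\in C_c^\infty(\mathbb R)$. Consider

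$$\Lambda=\prod_{v'\in\mathcal D\setminus\{v\}}\partial_{v'}^3=c_0\partial_w^d+c_1\partial_u\partial_w^{d-1}+\cdots,$$

where $c_0\ne0$ because no $v'$ is parallel to $v$.

For $\phi_1,\phi_2\in C_c^\infty$, the function $\Lambda\{\rho_1(u)\phi_1(w)+\rho_2(u)\phi_2(w)\}$ has no defects along any $v'\neq v$. Integration by parts gives its defects along $v$ as

$$c_0\phi_1^{(d)}\qquad\text{and}\qquad c_0\phi_2^{(d)}-2c_1\phi_1^{(d-1)}.$$

They equal those of $\nu$ when $\phi_1=e_1'/c_0$ and $\phi_2=e_2'/c_0+2c_1e_1/c_0^2$. Subtract these functions, one for each $v$. ∎

For each $\theta\in\mathcal R\setminus\mathcal S$, let $\alpha_\theta$ be $Q_{\rm PR}$ in that frame, built from its own two-point measures $\mu_0,\mu_1$. Let $Z_\theta$ be the finite union of lines on which a $\theta$-coordinate belongs to $\pm\operatorname{supp}\mu_1$. Choose the support points so that no atom of another $\alpha_{\theta'}$ lies on $Z_\theta$. This only requires avoiding finitely many nontrivial linear equations. Put $\alpha=\sum_\theta\alpha_\theta$.

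Consider an atom $z$ of $\alpha_\theta$, with mass $c_z$. For each $v\in\mathcal D$ that is not an axis of $\theta$, place the density $c_z\ell_{v\cdot z}$ on the line $z+\mathbb Rv$, using the coordinate $v\cdot x$. Let $\nu$ be the sum of $\alpha$ and all these line measures.

Along any $v\in\mathcal D$, the atoms together with the lines parallel to $v$ are balanced. The other lines have $C_c^\infty$ defects. Take $h$ from Lemma 4 and put

$$\Delta=c\,(\nu+h),\qquad c>0.$$

Then (a) holds.

For $\theta\in\mathcal S$, let $\lambda$ be the sum of the line measures parallel to neither axis of $\theta$. Up to a $C_c^\infty$ function, $\Sigma_\theta\alpha$ consists of $\alpha$ and the line measures parallel to those axes.

We also have $\Sigma_\theta\lambda-\lambda\in C_c^\infty$. To see this, take a line $y_2=ay_1+b$, $a\ne0$, carrying the density $\lambda_1(y_1)$. Its term $\delta_{y_1}\otimes\ell_{y_2}$ in (5.1) integrates to the smooth density $\lambda_1(y_1)\ell_{ay_1+b}(y_2)$. The term $\ell_{y_1}\otimes\delta_{y_2}$ is symmetric, and $\ell_{y_1}\otimes\ell_{y_2}$ is smooth.

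It follows that $\nu+h-\Sigma_\theta(\alpha+\lambda)$ is in $C_c^\infty$ and has finite norm. Thus (b) holds for small $c$, with $N_\theta=c\,\Sigma_\theta(\alpha+\lambda)$.

For $\theta\in\mathcal R\setminus\mathcal S$, let $\zeta$ be the indicator of $\pm\operatorname{supp}\mu_1$. Then $\beta_\zeta$ vanishes outside $Z_\theta$, and on $Z_\theta$ the measure $\gamma+\Delta$ coincides with $c\,\alpha_\theta$. By (4.5), the integral is $c/2$. It stays positive for a continuous approximation of $\zeta$, by dominated convergence. This proves (c) and completes the proof of Theorem 5. ∎

## VI. Estimating Inequalities

Take $\mathcal S$ in Theorem 5 to be a single frame. The sample mean of every estimating function then tends to zero at each spurious frame of $\mathcal R$, just as it does at the true one. We now show that the true frame can nevertheless be found.

Call $\beta(y)$ an *estimating inequality* if its mean is nonpositive under every product of standard laws. The estimator below is of the usual moment-inequality type [6].

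*Theorem 6:* There are continuous estimating inequalities $\beta_1,\beta_2,\dots$, with $|\beta_k|\le2$, such that in the varying model a whitening matrix $W$ is a solution if and only if $E[\beta_k(Wx)]\le0$ for all $k$. Let $\hat W_n$ minimize

$$\sum_k2^{-k}\max\Big\{0,\ \frac1n\sum_{t=1}^n\beta_k(Wx(t))\Big\} \tag{6.1}$$

among the matrices that whiten the sample. Then its distance to the set of solutions tends to zero almost surely.

*Proof:* The laws with mean zero and variance at most 1 form a weakly compact set. Hence the set $\mathcal K$ of mixtures of their products is convex and weakly compact. A member of $\mathcal K$ with unit variances has the form (2.1), since almost every component must then have unit variances.

Let $(g_k)$ be dense in the unit ball of $C_0(\mathbb R^m)$, and put

$$\beta_k=g_k-\max_{Q\in\mathcal K}E_Q[g_k].$$

By the separation theorem, a law lies outside $\mathcal K$ exactly when some $\beta_k$ has positive mean. This proves the first claim.

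By the ergodic theorem, the empirical law and covariance converge almost surely. The matrices $\hat W_n$ are thus bounded, and a given solution is a limit of matrices that whiten the sample. The minimum of (6.1) therefore tends to zero. Since (6.1) is a weakly continuous function of the output law, every limit point of $\hat W_n$ whitens $P$ and satisfies all the inequalities. ∎

## VII. Conclusions

We have studied the spurious roots that cannot be removed by changing the estimating function. For fixed source distributions, the admissible part suffices for efficiency but not for identification. Its blind spots are the scaled $(0,\pm1)$ orthogonal matrices, and the rest of the space removes them. For varying distributions, the whole space can accept any prescribed finite set of pairwise oblique frames, even when only one is a solution. In our construction, Bell inequalities reject all the others.

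Two questions remain open. For $m\ge3$, we have not classified the root sets whose frames have perpendicular axes. Theorem 6 gives consistency only, and we do not know how efficiently, in data or in computation, the inequalities can be used.
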